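# Tight Lower Bounds for Crowd Selection in the Bandit Survey Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit survey problem of Abraham, Alonso, Kandylas and Slivkins, an algorithm buys votes from $k$ crowds to find the answer they all favor. We ask which cost guarantees can be stated in terms of the crowds' gaps.

For unit costs, error rate $\delta$, and arbitrary gaps $\epsilon_1\ge\dots\ge\epsilon_k$ presented in unknown order, we prove that the optimal expected cost is
$$\Theta\Big(\min_j\ \big(k/j+\log(1/\delta)\big)\big/\epsilon_j^2\Big).$$
More generally, a covering linear program determines the optimal cost of every monotone symmetric family of gap vectors, up to an absolute constant. Without symmetry, and for arbitrary costs, the program overestimates the optimum by at most $O(\log k)$. An example with hierarchically arranged crowds shows that this factor is tight.

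## 1 Introduction

A crowdsourcing platform can often send a question to several populations of workers. Their reliability on that question is unknown, and every vote used to learn about it must be paid for. Abraham et al. [AAKS13] formalized this situation as the *bandit survey problem*.

For unit costs, their main algorithm VirtUCB pays as much as the best crowd, plus $O(\Lambda\log T)$. Here $T$ is a time horizon and $\Lambda=\sum_{j>1}(\epsilon_1-\epsilon_j)^{-2}$. They regard $\Lambda$ as close to unimprovable, since it is the price of distinguishing the best crowd from the others.

**Our focus.** A survey algorithm need not identify the best crowd. It can settle for a crowd that is easier to find, or combine weak evidence from many crowds. We determine how much these possibilities are worth.

**The model.** There are $k$ crowds and $n\ge2$ options. A vote from crowd $i$ costs $c_i>0$ and is an independent sample from an unknown distribution $\mathcal D_i$. The correct option $x^*$ is most probable in every crowd. The *gap* $\epsilon_i$ is the difference between the two largest probabilities in $\mathcal D_i$. As in the lower bound of [AAKS13], some gaps may be zero, though not all.

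Fix $\delta\le1/4$ and write $L=\ln(1/\delta)$. An algorithm is *$\delta$-correct* if, on every instance, it outputs a wrong option with probability at most $\delta$.

Let $\mathcal F$ be a nonempty family of gap vectors. We write $\mathrm{OPT}(\mathcal F)$ for the infimum, over $\delta$-correct algorithms, of the worst expected cost on instances with gaps in $\mathcal F$. The family is *monotone* if it is closed under increasing gaps. It is *symmetric* if all costs equal $1$ and it is closed under reordering the crowds.

**Our approach: covering by tests.** Call $\ell_i=c_i/\epsilon_i^2$ the *solo cost* of crowd $i$. The virtual reward of [AAKS13] is $\ell_i^{-1/2}$.

A *test* is a pair $(i,b)$ of a crowd and a budget $b\ge0$. It *succeeds* if $\ell_i\le b$. A *plan* is a finite measure $\nu$ on tests, with budgets at most some $b_{\max}$. It *covers* a gap vector if the successful tests have total mass at least $1$. Its *price* is $\int b\,d\nu+L\,b_{\max}$.

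Let $V(\mathcal F)$ be the infimum price of a plan that covers every vector in $\mathcal F$. For fixed $b_{\max}$, this is a covering linear program. It describes a noiseless search that examines one crowd at a time.

**Our contributions.** All hidden constants are absolute.

**(1)** For unit costs and any gaps $\epsilon_1\ge\dots\ge\epsilon_k$ in unknown order, the optimal cost is $\Theta(H)$, where
$$H=\min_j\frac{k/j+L}{\epsilon_j^2}.$$
The lower bound holds even for algorithms that are told the gaps. Earlier bounds for this kind of problem use $k/\sum_j\epsilon_j^2$ and are tight only up to polylogarithmic factors [SVC23]. At constant $\delta$, our result shows that the right quantity is $k/\max_j j\epsilon_j^2$, which can be $\Theta(\log k)$ times larger.

**(2)** For every monotone symmetric family, $\mathrm{OPT}(\mathcal F)=\Theta(V(\mathcal F))$. For such guarantees, no way of combining evidence across crowds beats the one-crowd-at-a-time search by more than a constant factor.

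**(3)** For every monotone family and arbitrary costs,
$$\Omega\big(V(\mathcal F)/\log 2k\big)\le \mathrm{OPT}(\mathcal F)\le O(V(\mathcal F)).$$
The left side is attained with two options and unit costs. We exhibit gaps that cost $\Theta(k)$ in arbitrary order, but only $\Theta(k/\log k)$ when they follow a hierarchy. In both cases the best crowd can be any of the $k$.

These results concern constant-factor optimality when the algorithm chooses its own stopping rule. They do not address the randomized benchmark of [AAKS13] for three or more options, which is not a function of the gaps.

**Preliminaries and notation.** Our lower bounds use two options, $\pm1$, and give any other options probability zero. Unless stated otherwise, $+1$ is correct, so a vote from crowd $i$ has mean $\epsilon_i$. A *transcript* records the algorithm's random seed, its selections and the votes.

Let $P_0$ be the law of a run in which all votes are fair. Under $P_0$, a $\delta$-correct algorithm outputs $+1$ within any fixed cost with probability at most $\delta$. This follows by continuity from instances whose correct answer is $-1$.

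We use Pinsker's inequality, the chain rule for KL divergence, and two elementary facts. First, for votes with means $a$ and $a'$, where $|a'|<1$,
$$\mathrm{KL}(a\,\|\,a')\le\frac{(a-a')^2}{1-a'^2},\qquad\text{which is at most }a^2\text{ if }0\le a'\le a.\tag{1}$$
Second, for any event $E$,
$$Q(E)\ge\tfrac12\ \text{ and }\ Q'(E)\le\delta/0.9\quad\Longrightarrow\quad \mathrm{KL}(Q\,\|\,Q')\ge L/15.\tag{2}$$
Indeed, by data processing the divergence is at least $-\frac12\ln(4p(1-p))$ with $p=\delta/0.9$. This exceeds $L/15$ for $\delta\le1/4$.

**Map of the paper.** Section 2 turns plans into algorithms. Section 3 proves the lower bound for a fixed gap vector, and Section 4 treats families. Section 5 gives the hierarchical example. Related work and open questions follow in Sections 6 and 7.

## 2 A warm-up: from plans to algorithms

**Theorem 2.1.** *For every plan there is a $\delta$-correct algorithm whose expected cost, on each instance covered by the plan, is at most a constant times its price. Hence $\mathrm{OPT}(\mathcal F)=O(V(\mathcal F))$.*

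Give a vote from crowd $i$ weight $\sqrt{c_i}$. For a sequence of votes from crowds $i_1,i_2,\dots$, let $C$ be their total cost. Let $\Delta$ be their *lead*, the largest weighted count of an option minus the second largest.

The vector of weighted counts equals $\sum_s\sqrt{c_{i_s}}\,\mathcal D_{i_s}+M$, where $M$ is a martingale. Therefore
$$\Delta\ \ge\ \sum_s c_{i_s}/\sqrt{\ell_{i_s}}-2\|M\|_\infty.\tag{3}$$
If all votes come from crowd $i$, then also $\Delta\le C/\sqrt{\ell_i}+2\|M\|_\infty$.

**Lemma 2.2.** *Let $\lambda,r>0$, and suppose $\lambda^2c_i\le1$ for all crowds used. With probability at least $1-2e^{-r}$, we have $\|M\|_\infty<\lambda C+r/\lambda$ at all times.*

*Proof.* Let $\Psi=1+\sum_y(\cosh(\lambda M(y))-1)$, summing over options. Since $e^u\le1+u+u^2$ for $|u|\le1$, a vote from crowd $i$ increases $\Psi$ in expectation by at most
$$\lambda^2c_i\sum_y\mathcal D_i(y)\cosh(\lambda M(y))\le\lambda^2c_i\Psi.$$
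Thus $\Psi e^{-\lambda^2C}$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality, using $\Psi\ge\frac12e^{\lambda\|M\|_\infty}$. ∎

*Proof of Theorem 2.1.* Discard the tests with $b<c_i$, which never succeed. Write $W=\int b\,d\nu$ and $B=b_{\max}$, and let $|\nu|$ be the total mass.

*Crowd selection.* Perform independent trials. In each, draw $(i,b)$ from $\nu/|\nu|$ and ask crowd $i$ until the votes of this trial satisfy
$$\Delta<C/(2\sqrt b)-16\sqrt b.$$
If $\ell_i\le b$, Lemma 2.2 with $\lambda=1/(4\sqrt b)$ and $r=2$ shows that the trial never ends with probability at least $1/2$. So on a covered instance, the expected number of trials is at most $2|\nu|$.

Call a trial *wasted* if $\ell_i>16b$. By Lemma 2.2 with $\lambda=1/(16\sqrt b)$, a wasted trial costs at most $128(2r+1)b+b$ with probability at least $1-2e^{-r}$. Its expected cost is therefore $O(b)$. By Wald's identity, the total cost $Z$ of wasted trials satisfies $\mathbb E Z=O(W)$.

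*Stopping rule.* Stop and output the weighted leader once all votes together satisfy
$$\Delta\ge C/(8\sqrt B)+64L\sqrt B.$$
A wrong option can exceed $x^*$ by at most $2\|M\|_\infty$. Lemma 2.2 with $\lambda=1/(16\sqrt B)$ and $r=2L$ bounds the error rate by $2\delta^2\le\delta$.

*Cost.* Outside wasted trials, $\ell_i\le16B$. One vote changes $\Delta$ by at most $\sqrt B$. Hence, up to and including the stopping time, (3) gives
$$\frac{C-Z}{4\sqrt B}-2\|M\|_\infty\le\frac{C}{8\sqrt B}+65L\sqrt B.$$
Truncate the stopping time at a fixed round. Orthogonality of the increments gives $\mathbb E\|M\|_2^2\le\mathbb EC$. It follows that
$$\mathbb EC\le O(W+LB)+16\sqrt{B\,\mathbb EC},$$
so $\mathbb EC=O(W+LB)$. Monotone convergence removes the truncation. ∎

For unit costs, this is a single-crowd stopping rule applied to the total crowd, in the terminology of [AAKS13].

## 3 Crowd selection for a fixed gap vector

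Throughout this section, costs equal $1$ and $\epsilon_1\ge\dots\ge\epsilon_k$.

**Theorem 3.1.** *Assign these gaps to the crowds in uniformly random order. Every $\delta$-correct algorithm uses $\Omega(H)$ votes with probability at least $1/10$. If $\epsilon_1\le1/2$, this holds even when correctness is required only on the two-option instances with these gaps.*

*Conversely, some $\delta$-correct algorithm has expected cost $O(H)$ for every order.*

The difficulty is that many crowds, at many different scales, may each leak a little information. We show that the algorithm cannot use this information until it has examined some good crowd at that crowd's own scale.

### 3.1 Exposed pairs

Let $\pi$ be the random permutation, so that crowd $i$ has gap $\epsilon_{\pi(i)}$. Fix a horizon $t$ and an integer $0\le J\le k/2$. Put
$$\sigma=\frac1k\sum_{j\le J}\epsilon_j.$$

Suppose the algorithm selects crowd $i$, which has previously given $N$ votes with sum $S$. At this moment, each pair $(i,j)$ with $j\le J$ and
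$$\epsilon_j^2\,(N+1+S^2)>1/25$$
becomes permanently *exposed*. Exposure is determined by the transcript.

A selection that raises the number of exposed pairs above $k/160$ is an *overflow*. The *cut run* ends when the algorithm stops, after at most $t$ rounds, or at an overflow. The vote requested at an overflow is not observed. Let $P$ be the law of the cut transcript, averaged over $\pi$.

**Lemma 3.2.** *One can generate the votes so that each has conditional mean in*
$$\big[\epsilon_k,\ \min\{\epsilon_1,\ \epsilon_{J+1}+16\sigma\}\big]$$
*and the resulting law $Q$ of the cut transcript satisfies $P\ge0.9\,Q$. In particular, $Q(A)\ge P(A)-0.1$ for every event $A$.*

*Proof.* Consider a partial transcript $h$ without overflow, ending just before or just after a selection. Call $\pi$ *hidden* if no pair $(i,\pi(i))$ is exposed. Let $w_i(j)=\prod(1+\epsilon_j\xi)$, where the product is over the votes $\xi$ of crowd $i$. Conditional on $h$ and on being hidden, $\pi$ has probability proportional to $\prod_iw_i(\pi(i))$.

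*Unexposed pairs have bounded likelihoods.* Suppose $j\le J$ and $(i,j)$ is unexposed. If crowd $i$ has given $N\ge1$ votes with sum $S$, the exposure condition before its last vote implies $N\epsilon_j^2\le1/25$ and $\epsilon_j|S|\le\sqrt2/5$. Since $|\ln(1+u)-u|\le u^2$ for $|u|\le1/5$,
$$|\ln w_i(j')|\le\frac{\sqrt2}5+\frac1{25}<\frac{\ln2}2\qquad\text{for all }j'\ge j.\tag{4}$$
This also holds when $N=0$.

*The posterior stays spread out.* We claim that for such a pair,
$$\Pr[\pi(i)=j\mid h,\ \pi\text{ hidden}]\le16/k.\tag{5}$$
Take a hidden $\pi$ with $\pi(i)=j$. At least $k-j-k/160\ge k/4$ crowds $i'$ have $\pi(i')>j$ and $(i',j)$ unexposed. For each such $i'$, exchange the ranks of $i$ and $i'$.

The new permutation is hidden, because $(i,j')$ is unexposed for all $j'\ge j$. By (4), its weight is at least a quarter of the old weight. It also determines $i'$, as the crowd now holding rank $j$, and hence determines $\pi$. Summing weights over all pairs $(\pi,i')$ proves (5).

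*The law $Q$.* After each selection without overflow, draw the vote from its true conditional law, given the transcript and given that $\pi$ is still hidden. Its mean is an average of the gaps. Ranks above $J$ contribute at most $\epsilon_{J+1}$. By (5), the other ranks contribute at most $16\sigma$.

Fix a cut transcript that is possible under $Q$. Suppose the selection preceding its $s$-th vote exposes $e_s$ new pairs. Let $q_s$ be the probability that $\pi$ stops being hidden at this selection, given the past and given that it was hidden before. By (5), $q_s\le16e_s/k$, so $\sum_sq_s\le0.1$. By induction, all conditioning events above therefore have positive probability.

Given the seed, the probability of this transcript, with $\pi$ hidden through its last vote, equals its $Q$-probability times $\prod_s(1-q_s)$. This product is at least $0.9$. ∎

Next we show that exposure must be paid for. Let $M_i$ be the running sum of the votes of crowd $i$, each minus its conditional mean. Define
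$$u_i=(\text{number of selections of crowd }i)+\max M_i^2,$$
with the maximum taken over the run.

**Lemma 3.3.** *In a run with at most $t$ selections, $\mathbb E\sum_iu_i\le5t$. If all conditional means lie in $[0,2\epsilon_j]$ and $(i,j)$ is exposed, then $\epsilon_j^{-2}<100u_i$.*

*Proof.* The first statement follows from Doob's $L^2$ inequality. For the second, suppose $u_i\epsilon_j^2\le0.01$. At every selection of $i$, we have $(N+1)\epsilon_j^2\le0.01$ and
$$\epsilon_j|S|\le\epsilon_j|M_i|+2N\epsilon_j^2\le0.12.$$
Since $0.01+0.12^2<1/25$, the pair is never exposed. ∎

### 3.2 Proof of Theorem 3.1

For the upper bound, let $j$ attain $H$. Put mass $1/j$ on each of the $k$ tests $(i,\epsilon_j^{-2})$. This plan covers every order and has price $H$, so Theorem 2.1 applies.

For the lower bound, set
$$t=H/(4\cdot10^6),\qquad \gamma=7\sqrt{L/H},\qquad J=\#\{j:\epsilon_j>\gamma\}.$$
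For $j\le J$, we have $49L/H<\epsilon_j^2\le(k/j+L)/H$, so $k/j>48L$. It follows that $J\le k/48$ and $\epsilon_j^2\le2k/(jH)$ for $j\le J$. Consequently
$$16\sigma\le32\sqrt{2J/(kH)}\le\gamma.$$
Under the law $Q$ of Lemma 3.2, all conditional means thus lie in $[0,2\gamma]$.

By Lemma 3.3, an exposed pair $(i,j)$ has $j<200ku_i/H$. The expected number of exposed pairs under $Q$ is therefore at most $1000kt/H$. Markov's inequality gives $Q(\text{overflow})\le0.04$.

Suppose the algorithm stops within $t$ rounds with probability at least $0.9$. Then it outputs $+1$ within $t$ rounds with probability at least $0.65$. Let $E$ be the event that the cut run outputs $+1$. Since $P(E\cup\text{overflow})\ge0.65$,
$$Q(E)\ge0.65-0.1-0.04>1/2.$$
But $P_0(E)\le\delta$, while (1) gives $\mathrm{KL}(Q\|P_0)\le4\gamma^2t<L/15$. This contradicts (2).

Finally, suppose $\epsilon_1\le1/2$ and correctness is required only for the given gaps. Apply Lemma 3.2 with the signs reversed to obtain a law $Q^-$. The cut is unchanged, and $Q^-(E)\le\delta/0.9$. By (1),
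$$\mathrm{KL}(Q\|Q^-)\le\tfrac43(4\gamma)^2t<L/15,$$
which again contradicts (2). ∎

**Comparison with VirtUCB.** Taking $j=1$ shows that $H\le(L+1)/\epsilon_1^2+\Lambda$. The saving over VirtUCB can be polynomial in $k$.

Fix $\delta$, give $\lceil\sqrt k\rceil$ crowds gap $1/5$, and give the others gap $0$. Then $H=\Theta(\sqrt k)$. VirtUCB starts by asking each crowd once. With $J=\lceil\sqrt k\rceil$, these rounds expose no pair, and the means under $Q$ are $O(k^{-1/2})$. By (1) and (2), VirtUCB needs $\Omega(k)$ votes with any stopping rule that makes it $\delta$-correct.

## 4 Crowd selection for families of gap vectors

We now extract a plan from an arbitrary algorithm.

**Theorem 4.1.** *Let $\mathcal F$ be monotone.*

*(a) If $\mathcal F$ is symmetric, then $V(\mathcal F)=O(\mathrm{OPT}(\mathcal F))$.*

*(b) For arbitrary costs, without symmetry, $V(\mathcal F)=O\big(\mathrm{OPT}(\mathcal F)\log(2+k/L)\big)$.*

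*Proof.* Take a $\delta$-correct algorithm with expected cost at most $t/20$ throughout $\mathcal F$. End its run before any selection that would raise the cost above $t$. Let $E$ be the event that it outputs $+1$. On each two-option instance from $\mathcal F$ with answer $+1$, this event has probability at least $0.7$.

*The reference run.* Set
$$B=20t/L,\qquad\gamma_i=\min\{1,\sqrt{c_i/B}\}.$$
Let $P_\gamma$ be the law of the run when crowd $i$ has gap $\gamma_i$. By (1), $\mathrm{KL}(P_\gamma\|P_0)\le t/B<L/15$. Hence (2) gives
$$P_\gamma(E)<1/2.\tag{6}$$

For $\epsilon\in\mathcal F$, put $\epsilon'_i=\max\{\epsilon_i,\gamma_i\}$. By monotonicity, $\epsilon'\in\mathcal F$. It differs from the reference vector exactly at the crowds with $\ell_i<B$.

*Part (a).* We have $t\ge L/15$, by (1) and (2) applied to any member of $\mathcal F$. So all $\gamma_i$ equal a common $\gamma$ with $\gamma^2=1/B\le3/4$.

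Our plan has three parts. In each, the mass is spread uniformly over the crowds.

1. Mass $2$ at budget $B$.
2. Mass $2^r$ at budget $\min\{B,10^6t/4^r\}$, for each integer $r\ge0$ with $4^r\le10^6t$.
3. For each $i$, mass $3200$ with budgets distributed as $\min\{B,100u_i\}$ under $P_\gamma$.

This plan does not depend on $\epsilon$. By Lemma 3.3, its price is $O(t)$.

Fix $\epsilon\in\mathcal F$ and sort it. Let $J$ count the gaps exceeding $\gamma$, and define $\sigma$ as in Section 3.1. If $J\ge k/2$, part 1 covers $\epsilon$.

The successful mass in part 2 is
$$\frac1k\sum_{j\le J}\ \sum_{r\ge0:\ 2^r\le1000\epsilon_j\sqrt t}2^r\ \ge\ 1000\,\sigma\sqrt t-1.$$
So part 2 covers $\epsilon$ if $\sigma\sqrt t\ge1/500$.

In the remaining case, apply Lemma 3.2 to a random ordering of $\epsilon'$. The conditional means under $Q$ lie in $[\gamma,\gamma+16\sigma]$. On cut transcripts, (1) gives
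$$\mathrm{KL}(Q\|P_\gamma)\le4(16\sigma)^2t\le1/200.$$
Their total variation distance is thus at most $0.05$. Since $Q(E\cup\text{overflow})\ge0.6$, inequality (6) implies $P_\gamma(\text{overflow})\ge0.05$.

The expected number of exposed pairs in the reference run is therefore at least $k/3200$. By Lemma 3.3,
$$\sum_i\mathbb E_\gamma\,\#\big\{j:\ \epsilon_j^{-2}\le\min\{B,100u_i\}\big\}\ge k/3200.$$
This says exactly that part 3 covers $\epsilon$.

*Part (b).* Let $a_i$ be the expected spending on crowd $i$ under $P_\gamma$, so that $\sum_ia_i\le t$.

Fix $\epsilon\in\mathcal F$. Charge $\epsilon_i^2$ for each selection of a crowd with $\ell_i<B$. Cut the run, before observing the vote, when the total charge first exceeds $1/200$. By (1), the cut transcript under $\epsilon'$ has divergence at most $1/200$ from that under $P_\gamma$.

Pinsker's inequality and (6) show that this cut occurs under $P_\gamma$ with probability at least $0.7-0.05-0.5=0.15$. The expected total charge under $P_\gamma$ therefore satisfies
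$$\sum_{i:\ \ell_i<B}a_i/\ell_i\ge1/2000.\tag{7}$$

Let $b_0=\min\{B,t/k\}$. Put mass $1$ on every test $(i,b_0)$. For each $b\in\{2b_0,4b_0,\dots\}$ below $2B$, put mass $4000a_i/b$ on $(i,b)$.

If some $\ell_i\le b_0$, the vector $\epsilon$ is covered. Otherwise, each $\ell_i<B$ has an available budget in $[\ell_i,2\ell_i)$, and (7) gives coverage. There are $O(\log(2+k/L))$ budget levels, each contributing $O(t)$ to the price. Finally, $Lb_{\max}\le40t$. ∎

**Unknown gaps.** Theorem 4.1 reduces further lower bounds to calculations with plans. As an illustration, consider an algorithm that is not told the gaps.

**Corollary 4.2.** *Assume unit costs. For $t\ge2(k+L)$, the family $\mathcal F_t=\{\epsilon:H\le t\}$ has $\mathrm{OPT}(\mathcal F_t)=\Theta(t\log(2+k/L))$.*

*Moreover, a single $\delta$-correct algorithm has expected cost $O(H'\log(2+k/L))$ on all instances. Here $H'$ is defined as $H$, with $L+\ln\ln(H+e)$ in place of $L$.*

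*Proof.* The family is monotone and symmetric. For each $m\in\{L,2L,4L,\dots\}$ with $m\le k+L$, spread mass $2m$ uniformly over the crowds at budget $t/m$. If $j$ attains $H\le t$, the level with $m\le k/j+L<2m$ covers $\epsilon$. This proves the upper bound, for every $t$.

The vector with all gaps $\sqrt{(1+L)/t}$ forces $Lb_{\max}\ge t/2$, which gives the lower bound when $k<L$. Otherwise, for each power of two $j\le k/L$, give $j$ random crowds gap $\sqrt{2k/(jt)}$ and the rest gap zero. These vectors belong to $\mathcal F_t$. The success probabilities of a test with budget $b$, summed over these $j$, are at most $4b/t$. Hence every covering plan has
$$\int b\,d\nu\ge\tfrac t4\big(1+\lfloor\log_2(k/L)\rfloor\big).$$

For the last claim, proceed in epochs $r=1,2,\dots$. Epoch $r$ uses the plan above with $t=2^r$ and error rate $\delta/(2r^2)$, and is cut off at four times its cost bound. The total error rate is at most $\delta$. From some $r$ with $2^r=O(H')$ onward, the instance is covered and each epoch stops with probability at least $3/4$. Summing the resulting geometric series proves the claim. ∎

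## 5 The logarithmic factor is tight: hierarchical crowds

With two options and unit costs, a mixture of crowds never has a larger gap than the best crowd. One might therefore expect Theorem 4.1(a) to hold without symmetry. We show that it does not.

Let the $k=2^D$ crowds be the leaves of a complete binary tree. For instance, each level may record one attribute of the workers. Write $|v|$ for the number of leaves below node $v$. Let $s(i,\theta)$ be the number of leaves in the smallest subtree containing leaves $i$ and $\theta$. Define
$$\mathcal F_{\rm tree}=\Big\{\epsilon:\ \text{for some leaf }\theta,\quad \epsilon_i\ge\frac1{2\sqrt{s(i,\theta)}}\ \text{ for all }i\Big\}.$$

When equality holds, the $j$-th largest gap is $\Theta(j^{-1/2})$. By Theorem 3.1, these same gaps in arbitrary order cost $\Theta(k)$ whenever $L\le k$.

**Theorem 5.1.** *For two options, unit costs, large $k$ and $L\le k^{1/4}$,*
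$$V(\mathcal F_{\rm tree})=\Theta(k)\qquad\text{and}\qquad\mathrm{OPT}(\mathcal F_{\rm tree})=\Theta(k/\log k).$$

The idea is to add up faint evidence along a path in the tree. This does not certify any crowd, but it discards most of them cheaply. The algorithm then repeats the step further down the tree.

*Proof.* The plan with mass $1$ on every test $(i,4)$ has price $4k+4L$. Conversely, take $\theta$ uniform and the gaps at their lower bounds. A test with budget $b$ succeeds with probability at most $b/(4k)$, so $V\ge4k$. Theorem 4.1(b) now gives $\mathrm{OPT}=\Omega(k/\log k)$. It remains to construct the algorithm.

*Screening.* Let $K$ be a large constant and $R=\lceil\log_8D\rceil$. Let $S_1$ consist of all nodes at depth $\lceil D/2\rceil$. For $r=1,\dots,R$, put $m=\lfloor D/2^{r+2}\rfloor$ and do the following.

1. The *candidates* are the descendants of $S_r$ exactly $m$ levels down. For each candidate $w$, buy $\lceil Kr|w|/m\rceil$ votes, each from an independent uniform crowd below $w$. Write this number as $\rho|w|$.
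2. For each node $v$ in these $m$ levels, let $X_v$ be the sum of this stage's votes below $v$, divided by $\sqrt{\rho|v|}$.
3. Consider the $m$ nodes on the path from $S_r$ to $w$, excluding the start. Give $w$ the score $Y_w=m^{-1/2}\sum_vX_v$, where $v$ ranges over the siblings of these nodes.
4. Let $S_{r+1}$ be the eighth of the candidates with the largest $|Y_w|$.

For large $k$, we have $m\ge\max\{3,D/2^{r+3}\}$ and $|w|\ge k^{1/4}/2\ge D$ in every stage. Thus $Kr/m\le\rho\le2Kr/m$. There are $8^{1-r}k$ leaves below $S_r$, so screening costs at most
$$\sum_r128Kr4^{-r}\,k/D=O(k/D).$$

*The best crowd survives.* By symmetry, assume the answer is $+1$. Let $g_r$ be the average gap of the leaves below $S_r$. Consider a stage in which $\theta$ lies below $S_r$ and $g_r<k^{-1/3}$. Condition on the earlier stages and put $z=\sqrt{\rho m}/12$.

The siblings in a score have disjoint subtrees. Hence $Y_w$ is a weighted sum of independent votes whose squared weights sum to $1$. By Hoeffding's inequality, each one-sided deviation of size $y$ has probability at most $e^{-y^2/2}$.

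Let $w^*$ be the candidate above $\theta$. Every sibling $v$ in its score has all gaps at least $1/(2\sqrt{2|v|})$. Thus $\mathbb EX_v\ge\sqrt\rho/3$ and $\mathbb EY_{w^*}\ge4z$. Consequently
$$\Pr[\,|Y_{w^*}|<2z\,]\le e^{-2z^2}.$$

Now choose a candidate uniformly at random. At each level, the corresponding sibling is uniform among the nodes of that level below $S_r$, and has at most $\sqrt k$ leaves. So the average of $\mathbb EY_w$ over candidates is at most
$$\sqrt{\rho m}\;k^{1/4}g_r\le12z\,k^{-1/12}.$$
All these means are nonnegative, so at most a $12k^{-1/12}$ fraction exceed $z$. The expected fraction of candidates with $|Y_w|\ge2z$ is therefore at most $12k^{-1/12}+2e^{-z^2/2}$.

If $|Y_{w^*}|\ge2z$ and that fraction is at most $1/8$, then $w^*$ is kept. Since $z^2\ge Kr/144$, Markov's inequality bounds the probability of losing $w^*$ by
$$17e^{-Kr/288}+96k^{-1/12}.$$
For large $K$ and $k$, the sum over all $R$ stages is at most $1/4$. Hence, with probability at least $3/4$, either some $g_r\ge k^{-1/3}$ or $\theta$ lies below $S_{R+1}$.

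*Finishing.* A uniform mixture of crowds acts as a unit-cost crowd whose gap is their average gap. Form a plan on such mixtures, with mass $1$ on each of the following tests:

- the mixture below $S_r$, with budget $k^{2/3}$, for each $r\le R$;
- the mixture below $v$, with budget $4|v|$, for each $v\in S_{R+1}$.

In either of the two cases above, one of these tests succeeds. The price of the plan is
$$4k\,8^{-R}+O\big((R+L)k^{2/3}\big)=O(k/D).$$
Run the algorithm of Theorem 2.1 on fresh votes, cutting it off at four times its cost bound.

If it does not stop, repeat the whole procedure, using error rate $\delta2^{-a}$ in attempt $a=1,2,\dots$. The error bound in Theorem 2.1 uses only that $x^*$ is a most probable option of every mixture. The combined algorithm is therefore $\delta$-correct on all instances.

On $\mathcal F_{\rm tree}$, attempt $a$ costs $O(ak/D)$ and stops with probability at least $9/16$. The expected total cost is $O(k/D)$. ∎

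In this example, a uniformly random $\theta$ gives each crowd the same marginal gap distribution as a uniformly random order does. So no argument that uses only these marginals can prove Theorem 3.1.

## 6 Related work

The model, the solo cost $c_i/\epsilon_i^2$ and the total crowd come from [AAKS13]. That paper proves lower bounds for a single crowd and for non-adaptive selection. Karger, Oh and Shah [KOS11] study many tasks with transient workers, where the mean squared gap governs the cost.

The closest work is by Saad, Verzelen and Carpentier [SVC23]. They compare two experts, one of whom is better on every task. This is the two-option, unit-cost survey problem with sub-Gaussian observations. They obtain high-probability sample bounds of order $Lk/\|\epsilon\|_2^2$, tight up to polylogarithmic factors. They use $\max_jj\epsilon_j^2$ as a proxy for $\|\epsilon\|_2^2$. Our bounds concern expected cost and have no logarithmic slack, which lets them separate these two quantities.

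Castro [Cas14] gives lower bounds for adaptive detection of sparse signals of a given minimum magnitude. Graf, Thuot and Verzelen [GTV25] obtain a tradeoff shaped like $H$ as an upper bound for bandit clustering, and conjecture that it is necessary there. We do not treat their model.

Several of our tools have precedents:

- The trials in Section 2 adapt sequential searches for a biased coin [MTN12, CK14, JHR16]. The potential in Lemma 2.2 follows the hyperbolic-cosine method of [Pin94].
- Plans resemble restart strategies for Las Vegas algorithms. The logarithm in Corollary 4.2 is the analogue of the one in [LSZ93].
- Optimality up to reordering is a standard benchmark in best-arm identification [CLQ17, AKL26].
- Exchanging arms while controlling likelihood ratios appears in [SJR17]. Lemma 3.2 combines such exchanges with a switching count, to handle all scales at once.
- Section 5 combines staged elimination, as in [HCN11], with sums along tree paths, as in [ACHZ08].

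## 7 Open questions

**Leading constants.** Our constants are large. Can one obtain an optimal additive term for every gap vector while keeping coefficient $1$ on the best crowd's cost, as in [AAKS13]?

**Structured families.** Is there a description of $\mathrm{OPT}(\mathcal F)$, up to a constant, for all monotone families? Section 5 shows that it must account for how the gaps of different crowds depend on one another.
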